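# Rearrests Identify the Triage Score: Joint Potential Outcomes under Unknown State Dependence and Carryover

Claude

*Autonomous unpublished manuscript*

## Abstract

A triage score is the conditional joint distribution of a defendant's potential outcomes. First arrests cannot identify it, so existing methods evaluate only utilities that are additive in those outcomes. We ask whether the rearrest cases, which these methods discard, can identify it. We study a model in which each defendant has a latent vector of risks, one per decision, that is rescaled at later cases by an unknown function of the decision history. The distribution of latent risks and this function are both unidentified. Nevertheless, the joint distribution of all potential outcomes is identified if and only if $\sum_{t\in T}1/t=\infty$, where $T$ is the set of case numbers at which some decision is excluded from the function. If the sum converges, only additive utilities are identified. With $n$ defendants, up to $L$ cases each, and carryover of the first decision confined to the first $k$ cases, the minimax error has order $\min\{1,\,1/L_n+k^2/L_n^2\}$, where $L_n=\min\{L,\lceil\log n\rceil\}$.

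## 1 Introduction

A judge choosing between release and cash bail would like to know how the defendant would behave under each. Imai, Shin, Greiner and Halen (2026) formalize this information as a *triage score*: the probability, given covariates, that a defendant would be rearrested under neither decision, under only one of them, or under both. Each case reveals one potential outcome, so they do not estimate the score itself. They instead restrict utilities to be additive, which makes the marginal distributions sufficient. The restriction rules out, for example, a special penalty for crimes that cash bail causes.

The pretrial setting has a feature that this approach does not use. A rearrest is both the outcome of one case and the start of the next, so the same person is observed again, possibly under a different decision. Two difficulties make these later cases hard to interpret. Only defendants who fail come back. Moreover, an arrest and the decision that follows it may change the defendant's risk, and such *state dependence* is confounded with stable differences between defendants.

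In this paper, we show that the triage score can be identified without resolving this confounding. The data leave a defendant's overall level of risk ambiguous, but the probabilities of the principal strata are invariant to the ambiguity. We obtain three main results.

1. We characterize the patterns of carryover that permit identification. Under each pattern, either every counterfactual utility is identified or only the additive ones are (Theorem 1).
2. When $L$ cases are observed and the first decision has direct effects through case $k$, the worst-case width of the identified set has order $\min\{1,1/L+k^2/L^2\}$. This holds for every nonadditive utility (Theorem 2). Hence unknown state dependence, together with carryover of length up to $\sqrt L$, costs only a constant factor.
3. We determine the minimax rate for estimating the triage score (Theorem 3).

Section 2 describes the motivating application, and Section 3 introduces the model. Section 4 presents the results, and Section 5 discusses their limitations. All proofs are in the appendix.

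A note on terminology: a quantity is *identified* if any two data-generating processes that satisfy the assumptions and have the same observed distribution give it the same value. A function $v$ of the potential outcomes is *additive* if $v(\mathbf y)=\sum_d v_d(y_d)$.

### Related Literature

Koch and Imai (2025) prove that, with one decision per unit, additivity is necessary and sufficient for identifying expected counterfactual utility, unless the support of the potential outcomes is restricted. Other utilities have been handled by bounds (Tian and Pearl, 2000; Kallus, 2022; Ben-Michael et al., 2024). The joint distribution has also been identified from proxies or multiple experiments under rank conditions (Shingaki and Kuroki, 2021; Wu and Mao, 2025). Jiang et al. (2024) analyze rearrest cases and identify mean outcomes under decision sequences. These means are the input to our analysis.

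Most closely related is work that recovers mixed moments of latent response probabilities from repeated trials. Kline and Walters (2019) do so for correspondence experiments, and de Paula and Tamer (2026) for stochastic potential choices; see also Chernozhukov et al. (2013). The idea goes back at least to Sheps (1964), and designs in which one outcome ends observation are familiar in clinical trials (Nason and Follmann, 2010). These moment arguments rely on response probabilities that are stable across trials. In our model the probabilities change in an unknown way, and no moment beyond the first is identified.

The confounding of heterogeneity with state dependence is classical (Heckman, 1981; Liu, 2026). The duration literature removes it using covariates or treatment timing (Elbers and Ridder, 1982; Abbring and van den Berg, 2003; Brinch, 2008), and Gaure et al. (2010) study random treatment coefficients by simulation. That literature seeks to recover the baseline hazard and the mixing distribution. We identify the joint law of potential outcomes in a model where neither can be recovered.

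Our argument concerns random vectors with equal expectations of homogeneous functions, a relation studied by Molchanov et al. (2014). Our rates use the duality between moment matching and polynomial approximation (Lepski et al., 1999; Cai and Low, 2011). The term $1/L$ is familiar from identically distributed trials (Tian et al., 2017), and the scale $k^2/L^2$ from the theory of incomplete polynomials (Lorentz, 1977).

## 2 Motivating Application

In the Utah trial analyzed by Imai et al. (2026), judges decided from paper files that the researchers also obtained, which makes unconfoundedness of the decisions plausible. Some defendants appear in the data more than once, but the analysis keeps only the 9,855 first-arrest cases.

Let $d=0$ denote release and $d=1$ cash bail, and let $Y(d)=1$ indicate rearrest under decision $d$. Following those authors, we call the values $(0,0)$, $(0,1)$, $(1,0)$ and $(1,1)$ of $(Y(0),Y(1))$ the *safe*, *backlash*, *preventable* and *hopeless* strata.

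**Example 1 (Penalty for induced crime).** A court that holds itself especially responsible for the crimes it causes might use
$$u(d,\mathbf y)=-y_d-c_1d-c_2\,d\,(1-y_0)y_1,\qquad c_1,c_2>0 .$$
The expected utility of cash bail then depends on the probability of backlash. If the rearrest rate is $0.35$ under both decisions, these rates show only that this probability lies in $[0,0.35]$.

We idealize the setting by assuming that every rearrest opens a new recorded case. Our results are theoretical, and we do not reanalyze the Utah data.

## 3 Triage Scores for Repeat Cases

### 3.1 Binary Case

Fix the baseline covariates. Suppose each defendant has a latent *risk profile* $\theta=(\theta_0,\theta_1)\in[0,1]^2$. Independent uniform variables $\varepsilon_1,\varepsilon_2$ represent transitory circumstances. The first case ends in rearrest under decision $d$ if $\varepsilon_1\le\theta_d$. The second does so under decision $d'$ if $\varepsilon_2\le a_{d'}\theta_{d'}$. The unknown factors $a_0,a_1$ represent state dependence and satisfy $a_{d'}\theta_{d'}\le1$.

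The probability of a rearrest under $d$, and of two rearrests under $(d,d')$, are
$$Q(d)=\mathbb E\,\theta_d,\qquad Q(d,d')=a_{d'}\,\mathbb E\,\theta_d\theta_{d'} .$$
The second case is informative about the strata of the first, because
$$\Pr(\text{backlash})=\mathbb E(\theta_1-\theta_0)_+\ \ge\ \mathbb E\{(\theta_1-\theta_0)a_1\theta_1\}=Q(1,1)-Q(0,1).\tag{1}$$
For instance, let $\theta$ equal $(0.6,0.1)$ or $(0.1,0.6)$ with equal probability, and let $a_1=1$. The marginal rates are those of Example 1, and the backlash probability is $0.25$. Inequality (1) raises the lower bound from $0$ to $0.125$.

**Example 2 (Stable strata).** Suppose $\theta=W\mathbf S$, where $\mathbf S\in\{0,1\}^2$ is a permanent type and $W\in(0,1]$ is an independent level of criminal opportunity. Then
$$\Pr(\text{hopeless})=\mathbb E(W)\Pr\{\mathbf S=(1,1)\}=Q(0)\,Q(1,0)/Q(0,0).$$
Two cases therefore determine the triage score, although they cannot separate $a_0$ from $\mathbb E W^2$.

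We will show that a cancellation of this kind occurs for every distribution of $\theta$.

### 3.2 General Case

Let $\mathcal D=\{0,\dots,K-1\}$ with $K\ge2$. For a decision sequence $w=(w_1,\dots,w_t)$, write $|w|=t$, let $w_{1:i}$ be its first $i$ entries, and let $wd$ be $w$ followed by $d$. The potential outcome $Y(w)\in\{0,1\}$ indicates that each of the first $|w|$ cases would end in rearrest under $w$. Thus $\mathbf Y=(Y(d))_{d\in\mathcal D}$ is the principal stratum of the first case. We set $Y(\varnothing)=1$.

**Definition 1 (Dynamic triage score).** Given baseline covariates $\mathbf X=\mathbf x$ and a history $w$,
$$s_{\mathbf y}(\mathbf x,w)=\Pr\{(Y(wd))_{d\in\mathcal D}=\mathbf y\mid Y(w)=1,\ \mathbf X=\mathbf x\}.$$

For the empty history this is the triage score $s_{\mathbf y}(\mathbf x)$ of Imai et al. (2026). It determines the expected utility of any rule $\pi$ for the first case, under any utility $u$:
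$$\overline U(u;\pi)=\mathbb E\sum_{d,\mathbf y}u(d,\mathbf y)\,\pi(d\mid\mathbf X)\,s_{\mathbf y}(\mathbf X).\tag{2}$$
Under their assumptions, with the recommendation included in $\mathbf X$, the human-alone, human-with-AI and AI-alone systems all have this form with an identified $\pi$.

## 4 Statistical Evaluation and Learning

### 4.1 Assumptions and Nonparametric Identification

Let $D_t$ and $Y_t=Y(D_1,\dots,D_t)$ be the decision and outcome in case $t$. Case $t+1$ occurs if and only if $Y_t=1$. Let $H_t$ contain everything recorded before $D_t$, including $\mathbf X$, the earlier cases and the current file.

**Assumption 1 (Sequential unconfoundedness and positivity).** Among defendants who have a $t$-th case, $D_t$ is independent of $\{Y(w)\}_w$ given $H_t$, and $e_t(d\mid H_t):=\Pr(D_t=d\mid H_t)\ge\kappa>0$ for all $d$.

As in Jiang et al. (2024), inverse probability weighting then identifies
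$$Q(w):=\Pr\{Y(w)=1\mid\mathbf X=\mathbf x\}=\mathbb E\Bigg[\prod_{t\le|w|}\frac{\mathbb 1\{D_t=w_t\}\,Y_t}{e_t(w_t\mid H_t)}\ \Bigg|\ \mathbf X=\mathbf x\Bigg],\tag{3}$$
where the product is zero for a defendant with fewer than $|w|$ cases. From now on we suppress $\mathbf x$. Both the law of $\theta$ and the function $a$ below may depend on it.

**Assumption 2 (Stable risk profile).** There are a random vector $\theta\in[0,1]^K$, independent uniform variables $\varepsilon_1,\varepsilon_2,\dots$ that are independent of $\theta$, and a positive function $a$ such that
$$Y(w)=\prod_{t\le|w|}\mathbb 1\{\varepsilon_t\le a(w_{1:t})\,\theta_{w_t}\}.$$
Here $a(d)=1$ for each single decision $d$, $a(w_{1:t})\theta_{w_t}\le1$ almost surely, and $\Pr(\min_d\theta_d>0)>0$.

The law of $\theta$ and the function $a$ are unknown. Assumption 2 allows every first-case triage score with a positive hopeless probability, as one sees by taking $\theta=\mathbf Y$. In particular, it imposes no monotonicity. Its content is that history rescales the risks of defendants with the same baseline covariates by the same factors, and that one shock per case is shared by all decisions.

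If $a$ is unrestricted, it can explain any $Q$ with a nonrandom $\theta$. We therefore need exclusion restrictions.

**Assumption 3 (Exclusion pattern).** There are a known set $T\subseteq\{2,3,\dots\}$ and known indices $j_t\in\{1,\dots,t\}$ such that, for each $t\in T$, the factor $a(w_1,\dots,w_t)$ does not depend on $w_{j_t}$.

Two examples have $T=\{k+1,k+2,\dots\}$.

- *Washout* ($j_t=1$). The first decision has no direct effect after case $k$. All other decisions may have permanent effects and may interact freely.
- *Permanent record* ($j_t=t$). The entire history may affect risk, but after case $k$ it rescales all current options equally.

**Theorem 1 (Identification of the triage score).** *Suppose that Assumptions 1–3 hold.*

*(a) If $\sum_{t\in T}1/t=\infty$, the joint distribution of all potential outcomes $\{Y(w)\}_w$ given $\mathbf X$ is identified. So are every dynamic triage score and the expected utility (2) for every $u$. The distribution of the relative risks $\theta/\sum_d\theta_d$ given $\theta\ne0$ is also identified.*

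*(b) If $\sum_{t\in T}1/t<\infty$, then $\mathbb E\,v(\mathbf Y)$ is identified if and only if $v$ is additive. This remains true if $a(w)=1$ is known whenever $|w|\in T$.*

The proof is given in Appendix B. Part (a) needs no rank condition, genericity condition or variation in covariates. Its key step is that, if two models give the same $Q$, independent draws $\theta,\theta'$ of their risk profiles satisfy
$$\theta\sum_d\theta'_d\ \overset{\text{law}}{=}\ \theta'\sum_d\theta_d .\tag{4}$$
Hence the models agree on the mean of every function of the profile that is homogeneous of degree one. The conditional probability of backlash, $(\theta_1-\theta_0)_+$, is such a function. The next result shows that no other continuous function has an identified mean, apart from added constants.

**Proposition 1 (Latent risks are not identified).** *Under the conditions of Theorem 1(a), let $\phi$ be continuous on $[0,1]^K$ with $\phi(0)=0$. Then $\mathbb E\,\phi(\theta)$ is identified if and only if $\phi(rz)=r\phi(z)$ for all $r\in[0,1]$ and all $z$.*

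Thus the data determine how many defendants are in each principal stratum, but they need not determine even the variance of the latent risk under release.

**Remark 1 (The shared shock).** That decisions share a shock is an untestable cross-world assumption. If each decision has its own uniform shock, with arbitrary dependence within a case, $Q$ is unchanged. Theorem 1(a) then still identifies $\mathbb E(\theta_1-\theta_0)_+$. This is a lower bound on the backlash probability. It is the best one obtainable from $Q$, because the shared-shock model attains it.

No other fixed copula $\mathcal C$ for the shocks gives point identification. The hopeless probability is $\mathbb E\,\mathcal C(\theta)$, so Proposition 1 requires $\mathcal C(r,\dots,r)=r$. The largest shock is then uniform, which forces all the shocks to coincide.

### 4.2 Finite Follow-up

Suppose that at most $L$ cases per defendant are recorded. Fix $\lambda\in(0,1/8]$. For integers $k,L\ge1$, take $T=\{k+1,\dots,L\}$ and a pattern in which either all $j_t<t$ or all $j_t=t$. This covers both examples above. Let $\mathcal M(k,L)$ be the class of models that satisfy Assumptions 2 and 3 with this pattern and have $Q(w)\ge\lambda^{|w|}$ for $|w|\le L$. Define
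$$\rho(k,L)=\min\Big\{1,\ \frac1L+\frac{k^2}{L^2}\Big\}.$$

**Theorem 2 (Width of the identified set).**

*(a) There is a constant $C=C(K,\lambda)$ such that the first-case triage scores $s,s'$ of any two models in $\mathcal M(k,L)$ satisfy*
$$\|s-s'\|_1\le C\rho(k,L)+C^L\max_{|w|\le L}|Q(w)-Q'(w)|.$$

*(b) For every nonadditive $v$ there is $c_v>0$ with the following property. For all $k$ and $L$, two models in $\mathcal M(k,L)$ have $Q=Q'$ and values of $\mathbb E\,v(\mathbf Y)$ that differ by at least $c_v\,\rho(k,L)$.*

The proof is given in Appendix C. It shows that the term $1/L$ is unavoidable even if $a\equiv1$ is known. The term $k^2/L^2$ is the cost of carryover. Intuitively, defendants with very low risk leave the sample before the carryover ends, and their strata must be extrapolated from those who remain. The worst-case width tends to zero if and only if $k/L\to0$.

### 4.3 Estimating the Score and Optimizing Decisions

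Consider $n\ge3$ independent defendants from one covariate stratum, with known decision probabilities. Let $\widehat Q$ be the sample analogue of (3). For a horizon $\ell\le L$, choose a model in $\mathcal M(k,\ell)$ that minimizes $\max_{|w|\le\ell}|Q(w)-\widehat Q(w)|$ to within $1/n$. Let $\hat s$ be its triage score.

**Theorem 3 (Minimax rate).** *Let $L_n=\min\{L,\lceil\log n\rceil\}$. There are constants $c,C>0$, depending only on $K,\lambda,\kappa$, such that the choice $\ell=\min\{L,\lceil c\log n\rceil\}$ gives*
$$\mathbb E\|\hat s-s\|_1\le C\rho(k,L_n)$$
*under Assumption 1, uniformly over $\mathcal M(k,L)$. Conversely, suppose that decisions are uniformly randomized and only decisions and outcomes are recorded. For every nonadditive $v$, every estimator of $\mathbb E\,v(\mathbf Y)$ has mean absolute error at least $c_v\,\rho(k,L_n)/6$ under some model in $\mathcal M(k,L)$.*

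The proof is given in Appendix C. One fitted score serves all utilities. For any $u$, the decision that maximizes $\sum_{\mathbf y}u(d,\mathbf y)\hat s_{\mathbf y}$ has regret at most $2\|u\|_\infty\|\hat s-s\|_1$.

The upper bound uses only that $\mathbb E\max_{|w|\le\ell}|\widehat Q(w)-Q(w)|\le C^\ell n^{-\gamma}$ for some $\gamma>0$. Estimating the decision probabilities, or smoothing over covariates, leaves the rate unchanged whenever such a bound holds.

## 5 Concluding Remarks

Rearrest cases carry information about principal strata that first arrests lack. Under a stable risk profile, this information survives selective return, unknown state dependence and extensive carryover, and it removes the need for additive utilities.

The results have three limitations. First, the multiplicative form in Assumption 2 is substantive, although it has testable implications. For example, when $j_t=t$, the ratio $Q(wd)/Q(w0)$ for $|w|=t-1$ cannot depend on the order of the entries of $w$. Second, the minimax rate is logarithmic. At realistic sample sizes, one should expect bounds such as (1) unless further structure, such as that of Example 2, is credible. Third, our estimator solves a nonconvex problem, and we have not given an efficient algorithm for it.

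## References

Abbring, J. H. and G. J. van den Berg (2003). The nonparametric identification of treatment effects in duration models. *Econometrica* 71, 1491–1517.

Bagby, T., L. Bos and N. Levenberg (2002). Multivariate simultaneous approximation. *Constructive Approximation* 18, 569–577.

Ben-Michael, E., K. Imai and Z. Jiang (2024). Policy learning with asymmetric counterfactual utilities. *Journal of the American Statistical Association* 119, 3045–3058.

Bernstein, S. (1914). Sur la meilleure approximation de $|x|$ par des polynomes de degrés donnés. *Acta Mathematica* 37, 1–57.

Brinch, C. N. (2008). Non-parametric identification of the mixed hazards model with interval-censored durations. Statistics Norway Discussion Paper 539.

Cai, T. T. and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39, 1012–1041.

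Chernozhukov, V., I. Fernández-Val, J. Hahn and W. Newey (2013). Average and quantile effects in nonseparable panel models. *Econometrica* 81, 535–580.

de Paula, A. and E. Tamer (2026). Stochastic potential choices and outcomes. arXiv:2607.21413.

DeVore, R. A. and G. G. Lorentz (1993). *Constructive Approximation*. Springer.

Elbers, C. and G. Ridder (1982). True and spurious duration dependence. *Review of Economic Studies* 49, 403–409.

Gaure, S., K. Røed, G. J. van den Berg and T. Zhang (2010). Estimation of heterogeneous treatment effects on hazard rates. IZA Discussion Paper 4794.

Heckman, J. J. (1981). Heterogeneity and state dependence. In *Studies in Labor Markets*. University of Chicago Press.

Imai, K., S. Shin, D. J. Greiner and R. Halen (2026). Triage score: A counterfactual risk assessment instrument. arXiv:2606.21050.

Jiang, Z., E. Ben-Michael, D. J. Greiner, R. Halen and K. Imai (2024). Longitudinal causal inference with selective eligibility. arXiv:2410.17864.

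Kallus, N. (2022). What's the harm? Sharp bounds on the fraction negatively affected by treatment. *NeurIPS* 35.

Kline, P. and C. Walters (2019). Audits as evidence: Experiments, ensembles, and enforcement. arXiv:1907.06622.

Koch, B. and K. Imai (2025). Statistical decision theory with counterfactual loss. arXiv:2505.08908, revised December 2026.

Lepski, O., A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113, 221–253.

Liu, X. (2026). What do survival data identify about individuals? Latent mechanisms and sharp identified sets. arXiv:2603.24276.

Lorentz, G. G. (1977). Approximation by incomplete polynomials. In *Padé and Rational Approximation*. Academic Press.

Lovász, L. (1983). Submodular functions and convexity. In *Mathematical Programming: The State of the Art*. Springer.

Molchanov, I., M. Schmutz and K. Stucki (2014). Invariance properties of random vectors and stochastic processes based on the zonoid concept. *Bernoulli* 20, 1210–1233.

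Nason, M. and D. Follmann (2010). Design and analysis of crossover trials for absorbing binary endpoints. *Biometrics* 66, 958–965.

Rudin, W. (1987). *Real and Complex Analysis*, 3rd ed. McGraw-Hill.

Sheps, M. C. (1964). On the time required for conception. *Population Studies* 18, 85–97.

Shingaki, R. and M. Kuroki (2021). Identification and estimation of joint probabilities of potential outcomes in observational studies with covariate information. *NeurIPS* 34.

Tian, J. and J. Pearl (2000). Probabilities of causation: Bounds and identification. *Annals of Mathematics and Artificial Intelligence* 28, 287–313.

Tian, K., W. Kong and G. Valiant (2017). Learning populations of parameters. *NeurIPS* 30.

Wu, P. and X. Mao (2025). The promises of multiple experiments: Identifying joint distribution of potential outcomes. Preprint.

## Appendix A: Preliminaries

### A.1 Notation and Classical Results

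For a nonnegative vector $z$, write $|z|=\sum_dz_d$. For $\alpha\in\mathbb N^K$, write $z^\alpha=\prod_dz_d^{\alpha_d}$ and $m_\alpha=\mathbb E\,\theta^\alpha>0$. Let $\mathbf e_d$ be the unit vectors, and let $\alpha(w)$ count the occurrences of each decision in $w$. Assumption 2 gives
$$Q(w)=m_{\alpha(w)}\prod_{t\le|w|}a(w_{1:t}).\tag{5}$$

For $v:\{0,1\}^K\to\mathbb R$, the Lovász (1983) extension is
$$\hat v(z)=\int_0^\infty\big[v\big((\mathbb 1\{\varepsilon\le z_d\})_d\big)-v(0)\big]\,d\varepsilon,\qquad z\in\mathbb R_+^K .$$
It is piecewise linear, Lipschitz and homogeneous of degree one, and $\mathbb E\,v(\mathbf Y)=v(0)+\mathbb E\,\hat v(\theta)$. Since $\hat v=v-v(0)$ on $\{0,1\}^K$, it is linear only if $v$ is additive.

We use five classical facts.

- **(F1) Müntz–Szász** (Rudin, 1987, Theorem 15.26). Let $\Lambda$ be a set of positive integers. If $\sum_{t\in\Lambda}1/t=\infty$, the span of $\{r^t\}_{t\in\Lambda}$ is dense in $\{f\in C[0,1]:f(0)=0\}$. If the sum is finite and $1\notin\Lambda$, its closure does not contain the function $r$.
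- **(F2) Duality.** If $f\in C[a,b]$ has distance $\epsilon>0$ from a subspace, some signed measure $\sigma$ of total variation one annihilates the subspace and has $\int f\,d\sigma=\epsilon$.
- **(F3) Jackson** (Bagby et al., 2002). A 1-Lipschitz function on $[0,1]^K$ is uniformly within $C_K/(N+1)$ of a polynomial of total degree at most $N$.
- **(F4) Bernstein** (1914). On $[-1,1]$, the function $|r|$ has uniform distance at least $c/L$ from the polynomials of degree at most $L$, for an absolute $c>0$ and all $L\ge1$.
- **(F5) Growth of polynomials.** A complex polynomial $f$ of degree at most $L$ satisfies $|f(\zeta)|\le e^{2L\sqrt{|\zeta|}}\max_{[0,1]}|f|$ for $\zeta\in\mathbb C$. Indeed, for $\zeta=\sin^2\psi$, Bernstein's ellipse inequality (DeVore and Lorentz, 1993, Chapter 4) gives the factor $e^{2L|\operatorname{Im}\psi|}$, and $|\operatorname{Im}\psi|\le|\sin\psi|$.

### A.2 Comparing Two Models

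Consider two models with the same exclusion pattern, and mark the second by primes. Put
$$g(\alpha)=\log(m'_\alpha/m_\alpha),\qquad h_d(\alpha)=g(\alpha+\mathbf e_d)-g(\alpha+\mathbf e_0),\qquad q(w)=\log\{Q'(w)/Q(w)\}.$$

**Lemma 1.** *Let $t\in T$, and suppose that $|q(w)|\le\eta$ for all $|w|\le t$.*

*(i) If $j_t=t$, then $|h_d(\alpha)|\le2\eta$ for all $d$ and all $|\alpha|=t-1$.*

*(ii) If $j_t<t$, then $|h_d(\alpha+\mathbf e_i)-h_d(\alpha)|\le4\eta$ for all $d,i$ and all $|\alpha|=t-2$.*

*Proof.* By (5), for $|w|=t-1$,
$$g(\alpha(w)+\mathbf e_i)-g(\alpha(w))=\log\frac{a(wi)}{a'(wi)}+q(wi)-q(w).$$
For (i), subtract the equation with $i=0$ from the one with $i=d$. For (ii), take two sequences $w$ that have $d$ and $0$, respectively, in position $j_t$, and that agree elsewhere with counts $\alpha$. Subtract their equations. In both cases the logarithmic terms cancel by Assumption 3. ∎

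**Lemma 2.** *Let $\theta,\theta'$ be independent, let $b\in(0,1]^K$, and put*
$$\tilde\theta=(b_d\theta_d)_d,\qquad V=\tilde\theta\,|\theta'|/K^2,\qquad V'=\theta'\,|\tilde\theta|/K^2 .$$
*Suppose that $|\log m'_\alpha-\log(c_t\,b^\alpha m_\alpha)|\le\xi$ for some $c_t>0$ and all $|\alpha|=t$. Then $|\mathbb E V^\alpha-\mathbb E V'^\alpha|\le2\xi$ for all $|\alpha|=t$.*

*Proof.* The ratio $\mathbb E\theta'^\alpha/\mathbb E\tilde\theta^\alpha$ lies in $[c_te^{-\xi},c_te^{\xi}]$. By the multinomial theorem, so does $\mathbb E|\theta'|^t/\mathbb E|\tilde\theta|^t$. By independence, the quotient of these two ratios is $\mathbb EV'^\alpha/\mathbb EV^\alpha$. Finally, both moments lie in $(0,1]$, where $|x-x'|\le|\log x-\log x'|$. ∎

**Lemma 3.** *Let $\Lambda$ be a set of positive integers with $\sum_{t\in\Lambda}1/t=\infty$. If a finite signed measure $\nu$ on $[0,1]^K$ has $\int z^\alpha d\nu=0$ whenever $|\alpha|\in\Lambda$, then $\nu$ is concentrated at the origin.*

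*Proof.* Restrict $\nu$ to $z\ne0$ and use the coordinates $r=|z|/K$ and $\omega=z/|z|$. Fix $\alpha$. For $t\in\Lambda$ with $t\ge|\alpha|$, the function $r^t\omega^\alpha$ is a homogeneous polynomial of degree $t$ in $z$, so its integral vanishes. By (F1), $\int r^{i+1}\omega^\alpha d\nu=0$ for every $i\ge0$. All moments of the measure $r\,d\nu$ in the bounded coordinates $(r,\omega)$ therefore vanish, so this measure is zero. ∎

### A.3 Constructing Indistinguishable Models

**Lemma 4.** *Let $\nu$ be a signed measure on $[0,1/4]^K$ with total variation $\|\nu\|\le1$. Suppose that $\int z^\alpha d\nu=0$ whenever $|\alpha|\in\{0,1\}\cup T\cup(T-1)$. Then two models satisfying Assumption 2 have the following properties:*

- *$Q(w)=Q'(w)\in[8^{-|w|},4^{-|w|}]$ for all $w$;*
- *$a(w)=a'(w)=1$ whenever $|w|\in T$;*
- *for every $v$, their values of $\mathbb E\,v(\mathbf Y)$ differ by $\frac14\int\hat v\,d\nu$.*

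*Proof.* Let $|\nu|$ be the variation measure, and let $\delta_*$ be the point mass at $(1/4,\dots,1/4)$. Give $\theta$ and $\theta'$ the laws
$$G=\tfrac12|\nu|+(1-\tfrac12\|\nu\|)\delta_*,\qquad G'=G+\tfrac14\nu .$$
Both are probability measures that dominate $\delta_*/2$, and $G/2\le G'\le3G/2$. Hence $\Gamma(w):=m'_{\alpha(w)}/m_{\alpha(w)}$ lies in $[1/2,3/2]$, and it equals one when $|w|\in\{0,1\}\cup T\cup(T-1)$.

Set $a\equiv1$ and $a'(wd)=\Gamma(w)/\Gamma(wd)$. Then $a'\theta'_d\le3/4$, and $a'=1$ at length one and at all lengths in $T$. The product in (5) telescopes, so $Q'(w)=m_{\alpha(w)}=Q(w)$. For nonempty $w$, this lies between $4^{-|w|}/2\ge8^{-|w|}$ and $4^{-|w|}$. The last property follows from $G'-G=\nu/4$. ∎

Now let $v$ be nonadditive. Then $\hat v$ is not affine on some segment in $[0,1/4]^K$. Its restriction to that segment is piecewise affine and so has a kink. Shrinking the segment around the kink gives $\bar z$, $\omega$ and $\gamma_v\ne0$ such that $\bar z\pm\omega\in[0,1/4]^K$ and
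$$\hat v(\bar z+r\omega)=(\text{affine function of }r)+\gamma_v|r|,\qquad r\in[-1,1].\tag{6}$$

Let $\tau=\frac14\delta_{\bar z+\omega}+\frac14\delta_{\bar z-\omega}-\frac12\delta_{\bar z}$. Given a signed measure $\sigma$ on $[0,1]$ of total variation one, let $\nu_\sigma$ be the image of $\sigma\otimes\tau$ under $(r,z)\mapsto rz$. Then $\|\nu_\sigma\|\le1$, and
$$\int z^\alpha d\nu_\sigma=\int r^{|\alpha|}d\sigma\int z^\alpha d\tau,\qquad \int\hat v\,d\nu_\sigma=\frac{\gamma_v}2\int r\,d\sigma .\tag{7}$$
The moments of $\nu_\sigma$ of degree zero and one vanish, because those of $\tau$ do.

## Appendix B: Main Identification Results

### B.1 Proof of Theorem 1(a)

To verify (3), replace the product of observed outcomes by $Y(w)$, using consistency. Then remove the weights for $t=|w|,\dots,1$ in turn, by conditioning on $H_t$ and the potential outcomes. It remains to show that two models with $Q=Q'$ have the same law of potential outcomes.

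*Step 1: the restrictions extend to all degrees.* At least one of the sets $\{t\in T:j_t=t\}$ and $\{t\in T:j_t<t\}$ has a divergent reciprocal sum. By Lemma 1 with $\eta=0$, one of the two families of equations
$$h_d(\alpha)=0\quad(d\in\mathcal D),\qquad\text{or}\qquad h_d(\alpha+\mathbf e_i)=h_d(\alpha)\quad(d,i\in\mathcal D)$$
holds whenever $|\alpha|\in\Lambda$, for a set $\Lambda$ of positive integers with divergent reciprocal sum.

Fix one equation, exponentiate it and clear denominators. Each side becomes a product of factors $m_{\alpha+\beta}$ or $m'_{\alpha+\beta}$ with fixed shifts $\beta\in\mathbb N^K$. As a function of $\alpha$, the factor $m_{\alpha+\beta}$ is the moment sequence of the law of $\theta$ weighted by $z^\beta$. A product of moment sequences on $[0,1]^K$ is again one, namely that of the image of the product measure under coordinatewise multiplication.

The difference of the two sides is thus the moment sequence of a finite signed measure. By Lemma 3, this measure is concentrated at the origin, so the equation holds for all $\alpha\ne0$.

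In either case, $h_d$ equals a constant $\beta_d$ on $\mathbb N^K\setminus\{0\}$, since any two nonzero indices are connected to their sum by adding unit vectors. Hence $g(\alpha)=g(t\mathbf e_0)+\sum_d\beta_d\alpha_d$ for $|\alpha|=t\ge2$. With $b_d=\exp(\beta_d-\max_i\beta_i)$, there are constants $c_t>0$ such that
$$m'_\alpha=c_t\,b^\alpha m_\alpha\qquad(|\alpha|=t\ge2).$$

*Step 2: identity (4).* By Lemma 2, the moments of $V$ and $V'$ agree in every degree $t\ge2$. By Lemma 3, their laws agree off the origin, and hence everywhere.

Let $p=\mathbb E\theta=\mathbb E\theta'=(Q(d))_d$. Equating the means of $V$ and $V'$ gives $b_dp_d|p|=p_d\sum_ib_ip_i$ for every $d$. So the $b_d$ are equal, and they equal one because their maximum is one. This proves (4).

*Step 3: the unknown constants cancel.* We now have $m'_\alpha=c_{|\alpha|}m_\alpha$ for all $\alpha$, where $c_t=\mathbb E|\theta'|^t/\mathbb E|\theta|^t$ and $c_0=c_1=1$. By (5),
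$$a'(w)=a(w)\,c_{t-1}/c_t\qquad(|w|=t).\tag{8}$$
If $F$ is continuous and homogeneous of degree $t\ge1$, applying it to (4) gives
$$\mathbb EF(\theta')=c_t\,\mathbb EF(\theta).\tag{9}$$

Let $\mathcal W$ be a finite set of nonempty sequences with maximal length $t$. Under Assumption 2,
$$\Pr\{Y(w)=1\text{ for all }w\in\mathcal W\}=\mathbb EF(\theta),\qquad F(z)=\prod_{i=1}^t\ \min_{w\in\mathcal W,\,|w|\ge i}a(w_{1:i})\,z_{w_i}.$$
This $F$ is homogeneous of degree $t$. By (8), the same probability in the second model is $c_t^{-1}\mathbb EF(\theta')$, which equals $\mathbb EF(\theta)$ by (9). By inclusion–exclusion, these probabilities determine the law of the binary array $\{Y(w)\}_w$.

Finally, condition both sides of (4) on being nonzero and divide each by its coordinate sum. By independence, the law of $\theta/|\theta|$ given $\theta\ne0$ equals that of $\theta'/|\theta'|$ given $\theta'\ne0$. ∎

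### B.2 Proof of Theorem 1(b)

For additive $v$, the mean is a function of $(Q(d))_d$ and is identified. For the converse, randomize decisions uniformly and record no covariates. The observed distribution is then a function of $Q$.

The set $\Lambda=(T\cup(T-1))\setminus\{1\}$ has a finite reciprocal sum. By (F1) and (F2), some $\sigma$ of total variation one annihilates $r^t$ for all $t\in\Lambda$ and has $\int r\,d\sigma>0$. For nonadditive $v$, apply Lemma 4 to $\nu_\sigma$. By (7), the two models have the same $Q$ and different values of $\mathbb E\,v(\mathbf Y)$. ∎

### B.3 Proof of Proposition 1

Sufficiency is (9) with $t=1$, applied to the homogeneous extension of $\phi$.

For necessity, use the design of Appendix B.2, and fix $z\in(0,1]^K$ and $r\in(0,1)$. In one model, let $a\equiv1$, and let $\theta=z$ with probability $r$ and $\theta=0$ otherwise. In another, let $\theta'=rz$ and $a'(w)=1/r$ for $|w|\ge2$. Both satisfy every exclusion pattern and have $Q(w)=rz^{\alpha(w)}$ for nonempty $w$. Identification therefore requires $r\phi(z)=\phi(rz)$. Continuity extends this to the boundary. ∎

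## Appendix C: Rates

### C.1 Proof of Theorem 2(a)

Constants $C$ depend only on $K$ and $\lambda$ and may change from line to line. We may assume that $k<L$, since otherwise $\rho=1$. Let $\delta=\max_{|w|\le L}|Q(w)-Q'(w)|$. Then Lemma 1 applies with $\eta=\delta\lambda^{-L}$.

*Step 1: approximate moment matching.* If all $j_t=t$, put $\beta_d=0$. If all $j_t<t$, put $\beta_d=h_d((k-1)\mathbf e_0)$.

In the latter case, any $\alpha$ with $k\le|\alpha|\le L-1$ is connected to $(k-1)\mathbf e_0$ by at most $2L$ unit steps that stay within degrees $k-1,\dots,L-1$. To see this, descend to degree $k-1$, and then alternately add $\mathbf e_0$ and remove another unit vector. In both cases, Lemma 1 therefore gives
$$|h_d(\alpha)-\beta_d|\le8L\eta\qquad(k\le|\alpha|\le L-1).$$

Starting from $t\mathbf e_0$ and changing one unit at a time, we obtain
$$\Big|g(\alpha)-g(t\mathbf e_0)-\sum_d\beta_d\alpha_d\Big|\le8L^2\eta\qquad(k<|\alpha|=t\le L).$$
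Lemma 2 with $b_d=\exp(\beta_d-\max_i\beta_i)$ now yields
$$|\mathbb EV^\alpha-\mathbb EV'^\alpha|\le C^L\delta\qquad(k<|\alpha|\le L).\tag{10}$$
Both $V$ and $V'$ take values in $S=\{z\ge0:|z|\le1\}$.

*Step 2: approximation without low degrees.* Let $\phi$ be homogeneous of degree one and 1-Lipschitz in the $\ell_1$ norm on $\mathbb R_+^K$. Put $N=\lfloor L/(4k+2)\rfloor+1\ge L/(6k)$. The Fejér polynomial
$$f(r)=\frac{\sin^2N\psi}{N^2\sin^2\psi},\qquad r=\sin^2\psi,$$
has degree $N-1$ and $f(0)=1$. On $[0,1]$ it satisfies $0\le f\le1$ and $rf(r)\le N^{-2}$. Define
$$\chi=\sum_{i=k+1}^{2k+1}\binom{2k+1}{i}(1-f)^if^{\,2k+1-i}.$$
This polynomial has degree at most $L/2$, is divisible by $r^{k+1}$, and maps $[0,1]$ into $[0,1]$. By Markov's inequality,
$$1-\chi=\Pr\{\mathrm{Binomial}(2k+1,f)\ge k+1\}\le2f .$$

By (F3), choose $P_0$ of degree at most $L/2$ with $|\phi-P_0|\le C/L$ on $S$. Every monomial of $P(z)=\chi(|z|)P_0(z)$ has degree in $\{k+1,\dots,L\}$. Since $|\phi(z)|\le|z|$, on $S$ we have
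$$|\phi-P|\le(1-\chi)|\phi|+\chi|\phi-P_0|\le\frac2{N^2}+\frac CL\le C\rho(k,L).$$

The polynomial $P$ is bounded by $C$ on $[0,1/K]^K\subseteq S$. Applying (F5) in each variable bounds it by $C^L$ on the complex unit polydisc. By Cauchy's estimates, the absolute values of its at most $(L+1)^K$ coefficients sum to at most $C^L$. Together with (10), this gives
$$|\mathbb E\phi(V)-\mathbb E\phi(V')|\le\Delta:=C\rho(k,L)+C^L\delta .\tag{11}$$

*Step 3: removing $b$.* Let $p=\mathbb E\theta$ and $p'=\mathbb E\theta'$. Their coordinates are at least $\lambda$ and differ by at most $\delta$. Put $\bar b=\sum_db_dp_d/|p'|$. By homogeneity and independence, (11) implies
$$|\mathbb E\phi(\tilde\theta)-\bar b\,\mathbb E\phi(\theta')|\le C\Delta .$$
Taking $\phi(z)=z_d$ shows that $|b_d-\bar b|\le C\Delta$ for every $d$. Because $\max_db_d=1$, it follows that $|1-\bar b|\le C\Delta$ and $|1-b_d|\le C\Delta$.

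Consequently $|\mathbb E\phi(\theta)-\mathbb E\phi(\theta')|\le C\Delta$ for every $\phi$ as in Step 2. Apply this to a constant multiple of $\hat v$, with $v$ the indicator of each stratum in turn. ∎

### C.2 Proof of Theorem 2(b)

The models of Lemma 4 belong to $\mathcal M(k,L)$ because $\lambda\le1/8$. It suffices to construct suitable measures $\nu$.

*The term $1/L$.* By (F4) and (F2), some signed measure on $[-1,1]$ of total variation one annihilates all polynomials of degree at most $L$ and gives $|r|$ an integral of at least $c/L$. Let $\nu$ be its image under $r\mapsto\bar z+r\omega$. All moments of $\nu$ up to degree $L$ vanish, and (6) gives $|\int\hat v\,d\nu|\ge c|\gamma_v|/L$. In this construction $a=a'=1$ through case $L$. This settles the case $k=1$.

*The term $k^2/L^2$.* Suppose that $2\le k<L$. Let $P$ lie in the span of $r^k,\dots,r^L$, and put $\epsilon=\max_{[0,1]}|r-P(r)|$ and $R=k^2/L^2$. By (F5), applied to $r-P(r)$, we have $|P(\zeta)|\le R+\epsilon e^{2k}$ on the circle $|\zeta|=R$. The maximum principle for $P(\zeta)/\zeta^k$ then gives
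$$e^{-2}R-\epsilon\le P(e^{-2}R)\le e^{-2k}(R+\epsilon e^{2k})\le e^{-4}R+\epsilon .$$
Hence $\epsilon\ge R/18$. By (F2), some $\sigma$ of total variation one annihilates $r^k,\dots,r^L$ and has $\int r\,d\sigma\ge R/18$. By (7), $\nu_\sigma$ satisfies the conditions of Lemma 4, and $|\int\hat v\,d\nu_\sigma|\ge|\gamma_v|k^2/(36L^2)$. The better of the two constructions gives the claim.

If $k\ge L$, then $T$ is empty. Taking $\sigma$ to be the point mass at $1$ gives a difference of constant order. ∎

### C.3 Proof of Theorem 3

*Upper bound.* The summands of $\widehat Q(w)$ lie in $[0,\kappa^{-\ell}]$, and there are at most $2K^\ell$ sequences of length at most $\ell$. Therefore
$$\mathbb E\max_{|w|\le\ell}|\widehat Q(w)-Q(w)|\le2(K/\kappa)^\ell n^{-1/2}.$$
The fitted model can be chosen measurably from a countable family whose vectors $(Q(w))_{|w|\le\ell}$ are dense among those of $\mathcal M(k,\ell)$. The true model lies in $\mathcal M(k,\ell)$, so the fitted and true values of $Q$ differ by at most $2\max_{|w|\le\ell}|\widehat Q(w)-Q(w)|+1/n$.

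Theorem 2(a) gives, for a constant $C_1\ge e$ depending only on $K,\lambda,\kappa$,
$$\mathbb E\|\hat s-s\|_1\le C\rho(k,\ell)+C_1^\ell n^{-1/2}.$$
Take $c=1/(4\log C_1)$. The last term is at most $C_1n^{-1/4}\le C\rho(k,L_n)$. Also $\ell\ge cL_n/2$, so $\rho(k,\ell)\le C\rho(k,L_n)$.

*Lower bound.* Take the two models constructed for Theorem 2(b) with horizon $L_n$, and reset $a'(w)=1$ for $|w|>L_n$. For these longer sequences,
$$Q'(w)=m'_{\alpha(w)}/\Gamma(w_{1:L_n})\ge4^{-|w|}/3\ge8^{-|w|}.$$
Both models therefore belong to $\mathcal M(k,L)$, and they give the same law to the first $L_n$ cases of every defendant.

If $L_n=L$, the two sample distributions coincide. Otherwise they can be coupled to agree unless some defendant has $L_n$ rearrests. That event has probability at most $n4^{-L_n}\le n^{1-\log4}\le2/3$. In both cases the total variation distance is at most $2/3$, while the targets differ by at least $c_v\rho(k,L_n)$. Le Cam's two-point bound gives a mean absolute error of at least $\frac12(1-\frac23)\,c_v\rho(k,L_n)$ under one of the two models. ∎
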